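# Beyond Fixed Assignments for Unrelated Machine Scheduling with Stochastic Processing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonpreemptive scheduling of independent stochastic jobs on unrelated machines to minimize the expected total weighted completion time. Let $\Delta$ bound the squared coefficients of variation of the processing times. Skutella, Sviridenko, and Uetz obtained the guarantees $(3+\Delta)/2+\varepsilon$ without release dates and $2+\Delta+\varepsilon$ with release dates. They also showed that the term $\Delta/2$ is unavoidable both for their linear program and for policies that assign jobs to machines in advance. We break this barrier with a randomized adaptive policy, computable in polynomial time, that has guarantee $\frac25\Delta+O(1)$ even with release dates. The additive constant is very large, so we also improve both earlier bounds for every $\Delta>0$ by fixed assignments. Without release dates we obtain $1+\Delta/2+3/(7\sqrt{1+\Delta})+\varepsilon$, whereas no fixed-assignment policy can guarantee less than $1+\Delta/2$. With release dates, in the integer model of Skutella et al., we obtain a guarantee below $\min\{2+\Delta,(5+\Delta)/2\}$.

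*Keywords:* stochastic scheduling; approximation algorithm; adaptive policy; linear programming relaxation

## 1. Introduction

In the problem $\mathrm R|(r_{ij})|\sum w_jC_j$, weighted jobs must be processed without interruption on machines that handle one job at a time. The processing time of a job, and its release date if there is one, depend on the machine. The ratios $3/2$ without release dates and $2$ with release dates stood for many years, until Bansal et al. [2] and Im and Li [5] improved them. Without release dates, the best ratio in the literature is now $1.3168+\varepsilon$, due to Tong and Xu [14], who refine the analysis of Li [9].

**Stochastic scheduling.** In the stochastic problem, the processing time of job $j$ on machine $i$ is a random variable $P_{ij}$ whose value is learned only by running the job. A solution is a nonanticipatory policy. Its expected cost is compared with that of the best such policy. Guarantees are expressed in terms of a bound $\Delta$ on the ratios $\mathrm{Var}[P_{ij}]/\mathbb E[P_{ij}]^2$.

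**Related work.** Guarantees linear in $\Delta$ for identical machines go back to Möhring et al. [11] and were sharpened by Jäger and Skutella [7]. Recently, von Aspern et al. [15] proved a bound of $O(\sqrt\Delta)$ for identical machines without release dates.

For unrelated machines, the bounds of Skutella, Sviridenko, and Uetz [13] in Table 1 are, to our knowledge, still the best known. Later work addresses the online problem and has larger guarantees, such as $8+4\Delta$ (Gupta et al. [4], Jäger [6]). All these policies for unrelated machines are *fixed-assignment* policies: the machine of a job does not depend on any realized processing time. By [13, Theorems 6 and 7], neither such policies nor the time-indexed LP of [13] can give a coefficient of $\Delta$ below $1/2$.

**Table 1.** Performance guarantees, omitting additive terms $\varepsilon$. Here $D=1+\Delta$.

| Release dates | Policy | General $\Delta$ | $\Delta=1$ | Reference |
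|---|---|---|---|---|
| no | fixed assignment | $(3+\Delta)/2$ | $2$ | [13] |
| yes | fixed assignment | $2+\Delta$ | $3$ | [13] |
| yes or no | adaptive | $\frac25\Delta+O(1)$ | – | Theorem 2 |
| no | fixed assignment | $1+\frac\Delta2+\frac{3}{7\sqrt D}$ | $1.81$ | Theorem 4 |
| yes (integer data) | fixed assignment | $1+\frac14\big(D+\sqrt{D^2+8D}\big)$ | $2.62$ | Theorem 5 |

**Our contribution.** The main result is an adaptive policy whose coefficient of $\Delta$ is below $2/5$, with or without release dates. Every job is listed on a primary machine and on at most one backup machine. It runs on whichever of the two reaches it first.

Two effects work together. If the LP spreads a job over several machines, then with constant probability its backup machine is not held up by a long job. If the LP concentrates a job on one machine, a backup is of little use. However, additional constraints (§3) show that a machine has few such jobs among those that matter, so they can be moved forward in its list. The policy in §4 balances the two effects.

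This result is asymptotic in $\Delta$. For moderate $\Delta$, we give a new relaxation and rounding in §5 and treat release dates in §6. In §7 we show that the bound of §5 is best possible for fixed assignments, up to an additive term that vanishes as $\Delta\to\infty$. At $\Delta=0$ our bounds do not compete with the deterministic results [5, 14].

**Parallel to stochastic matching.** Several ingredients of the adaptive policy come from other areas. Choosing two options at antipodal points of a circle is the correlated sampling of Manshadi et al. [10]. Constraints like our (5) appear in the stochastic matching relaxations of Jaillet and Lu [8] and Gamlath et al. [3]. Queueing a job at several servers until one of them starts it is known as cancel-on-start redundancy [1]. Our random keys are modeled on the tentative start times of [13]. The sources of the ideas in §5 are given there.

## 2. Notation and preliminaries

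There are $n$ jobs $j\in J$ with weights $w_j\in\mathbb Z_{>0}$, and $m$ machines $i\in M$. The processing times $P_{ij}\ge0$ are independent across jobs and have positive finite means $p_{ij}$. After scaling, $p_{ij}\ge1$. We are given $\Delta$ and write $D:=1+\Delta$, so that
$$\mathbb E[P_{ij}^2]\le Dp_{ij}^2 .$$
Release dates $r_{ij}\ge0$ are allowed in §§3, 4, and 6. We write $z_+=\max\{z,0\}$. All constants in $O(\cdot)$ are absolute.

**Scheduling policies.** Policies may be randomized, and OPT denotes the infimum of $\mathbb E[\sum_j w_jC_j]$ over all nonanticipatory policies. We use nonanticipativity in the following form: the decision to start $j$ on $i$, together with everything observed before it, is independent of $P_{ij}$. Only one of the variables $P_{ij}$, $i\in M$, ever affects the schedule. We may therefore assume that all $P_{ij}$ are mutually independent.

**Input.** In §§3 and 4 we need, for powers of two $s\ge1$, the values $q_{ijs}:=\Pr[P_{ij}>s]$ and numbers $\mu_{ijs}$ with
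$$\mathbb E[\min\{P_{ij},s\}]\le\mu_{ijs}\le2\,\mathbb E[\min\{P_{ij},s\}].$$
These are easy to compute for explicitly given finite distributions. They are also available in the model of [13], which has positive integer processing times and an oracle for tail probabilities. There one can take $\mu_{ijs}=1+\sum_{s'<s}s'q_{ijs'}$, where $s'\ge1$ ranges over powers of two. In §5 we need only the means and $\Delta$.

## 3. LP relaxation

Fix $\varepsilon\le1/16$ such that $1/\varepsilon$ is a power of two, and let
$$N:=1/\varepsilon^2,\qquad \theta:=(1-\varepsilon)^2/D,\qquad H_{is}:=\{j\in J:q_{ijs}\ge\theta\}.$$
The number $U:=(\sum_jw_j)(\max_{i,j}r_{ij}+\sum_j\max_ip_{ij})$ is an upper bound on OPT. The *thresholds* $s$ are the powers of two between $1$ and $2^NNU$. The variable $y_{ijs}\ge0$ represents the probability that $j$ is started on $i$ by time $s$, and we set it to zero if $r_{ij}>s$. We minimize $\sum_jw_jC_j^{\rm LP}$ subject to the following constraints, for all $i$, $j$, and $s$:

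$$\sum_{i}y_{ijs}\le1,\tag{1}$$
$$C_j^{\rm LP}\ge\sum_ip_{ij}y_{ijs}+s\Big(1-\sum_iy_{ijs}\Big),\tag{2}$$
$$\sum_jq_{ijs}y_{ijs}\le1,\tag{3}$$
$$\sum_j\mu_{ijs}y_{ijs}\le4s,\tag{4}$$
$$\sum_{j\in A}y_{ijs}\le\sum_{k=0}^{|A|-1}(1-\theta)^k\qquad\text{for all }A\subseteq H_{is}.\tag{5}$$

**Theorem 1.** *The optimal value of this LP is at most* OPT. *An optimal solution can be found in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Given a policy, let $y_{ijs}$ be the probabilities described above and let $C_j^{\rm LP}=\mathbb E[C_j]$. Constraint (1) is clear. If $j$ is started on $i$ by time $s$, then $C_j\ge P_{ij}$. If it is not started by time $s$, then $C_j>s$. This gives (2).

Consider the jobs started on $i$ by time $s$. All but the last are complete by time $s$. Hence at most one of them has $P_{ij}>s$, and the values $\min\{P_{ij},s\}$ add up to at most $2s$. Taking expectations and using nonanticipativity gives (3) and (4).

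For (5), let $n_A$ be the number of these jobs that belong to $A$. Whenever a job of $A$ is started on $i$, its processing time exceeds $s$ with conditional probability at least $\theta$. In that case no further job starts on $i$ by time $s$. Thus $\Pr[n_A>k]\le(1-\theta)^k$, and summing over $k<|A|$ gives (5).

There are $O(N+\log U)$ thresholds, and (5) can be separated by sorting. So the ellipsoid method solves the LP in polynomial time. $\square$

From now on $(y,C^{\rm LP})$ is an optimal solution. By (1), (2), and $w_j\ge1$, we have $1\le C_j^{\rm LP}\le U$.

## 4. Turning an LP solution into an adaptive policy

Let $\alpha:=\frac2e(1-\frac1e)$ and $\beta:=\frac2e(1-\frac2e)$. For $x\in(0,1]$ define
$$\sigma(x):=\min\Big\{1,\frac{1-x}{x}\Big\},\qquad \varphi(x):=1-\alpha\sigma(x)+\beta\sigma(x)^2,$$
and let $\varphi(0):=\varphi(1/2)$. Since $\alpha>2\beta$, we have $1-2/e^2\le\varphi\le1$. From $\int_0^1\sigma=\ln2$ and $\int_0^1\sigma^2=2-2\ln2$ we get
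$$c:=\frac12\int_0^1\varphi(x)\,dx=\frac{1-\alpha\ln2+\beta(2-2\ln2)}{2}<0.3985 .$$

**Theorem 2.** *For $\mathrm R|r_{ij}|\mathbb E[\sum w_jC_j]$, a randomized policy with performance guarantee*
$$(c+O(\varepsilon))(1+\Delta)+O\big(\varepsilon^{-3}2^{1/\varepsilon^2}\big)$$
*can be computed in time polynomial in the input size and $1/\varepsilon$. In particular, a sufficiently small constant $\varepsilon$ gives the guarantee $\frac25\Delta+O(1)$.*

**Bands.** Draw $\xi$ uniformly from $\{0,\dots,N-1\}$. For $\ell\in\mathbb Z$ let
$$h_\ell:=2^{\ell N+\xi},\qquad s_\ell:=h_\ell/\varepsilon^2,\qquad J_\ell:=\{j:h_{\ell-1}<C_j^{\rm LP}\le h_\ell\}.$$
We call $J_\ell$ a *band*. If it is nonempty, then $s_\ell$ is one of the thresholds.

For $j\in J_\ell$, let $\bar y_{ij}:=y_{ijs_\ell}$ if $p_{ij}\le h_\ell/\varepsilon$, and $\bar y_{ij}:=0$ otherwise. By (2),
$$h_\ell\ge C_j^{\rm LP}\ge \frac{h_\ell}{\varepsilon}\Big(1-\sum_i\bar y_{ij}\Big),$$
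so $\sum_i\bar y_{ij}\ge1-\varepsilon$. The values $x_{ij}:=\bar y_{ij}/\sum_{i'}\bar y_{i'j}$ therefore sum to one over $i$ and satisfy
$$(1-\varepsilon)x_{ij}\le\bar y_{ij}\le x_{ij},\qquad \sum_ix_{ij}p_{ij}\le\frac{C_j^{\rm LP}}{1-\varepsilon}.\tag{6}$$
If $x_{ij}>0$, then $r_{ij}\le s_\ell$, and Markov's inequality gives $q_{ijs_\ell}\le\varepsilon$.

**Policy** PRIMARY&BACKUP

1. Independently for each job $j$, divide a circle of length one into arcs of lengths $x_{ij}$, $i\in M$, and draw a uniform point on it. The machine $i$ whose arc contains the point is the *primary* machine of $j$. If the antipodal point lies in another arc, the machine of that arc is the *backup* machine of $j$. Otherwise $j$ has no backup.
2. Draw an independent *rank* $\rho_j$ uniformly from $[0,1]$. With $i$ the primary machine and $\sigma=\sigma(x_{ij})$, let $u_j:=1-\sigma\rho_j$ if $j$ has a backup and $u_j:=(1-\sigma)\rho_j$ otherwise. The *key* of $j$ is $\kappa_j:=u_jp_{ij}/\varphi(x_{ij})$.
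3. Every machine lists the jobs for which it is the primary or the backup machine, in increasing order of bands. Within a band, the primary entries come first, by increasing key. The backup entries follow, by increasing rank.
4. Every machine scans its list. At an entry of band $J_\ell$, it waits until time $s_\ell$ if necessary. It then processes the job, unless the job has already been started elsewhere. Simultaneous steps are ordered by machine index.

This policy is nonanticipatory and respects the release dates. We use three properties of the random choices.

- Machine $i$ is primary for $j$ with probability $x_{ij}$, and it is the backup with probability at most $x_{ij}$.
- Given that $i$ is primary, $j$ has a backup with probability $\sigma(x_{ij})$. Indeed, an arc of length at most $1/2$ is disjoint from its antipodal image. Apply this to the arc of $i$ if $x_{ij}\le1/2$, and to its complement otherwise.
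- Consequently, given the primary machine, $u_j$ is uniform on $[0,1]$.

Theorem 2 follows from Theorem 1 and a bound for each individual job.

**Theorem 3.** *Under* PRIMARY&BACKUP, *every job $j$ satisfies*
$$\mathbb E[C_j]\le\big((c+O(\varepsilon))D+O(\varepsilon^{-3}2^N)\big)\,C_j^{\rm LP}.$$

The proof uses two lemmas, in both of which $\xi$ is fixed. Let $\psi(x):=x\varphi(x)$.

**Lemma 1.** *Consider a machine $i$ and a nonempty band $J_\ell$, and write $h=h_\ell$ and $s=s_\ell$. With all sums restricted to $j\in J_\ell$:*

(a) $\sum_jx_{ij}q_{ijs}\le1/(1-\varepsilon)$;

(b) $\sum_jx_{ij}\,\mathbb E[\min\{P_{ij},s\}]\le5s$;

(c) $\sum_{j\notin H_{is}}x_{ij}p_{ij}\le5s/\varepsilon$;

(d) $\sum_jx_{ij}p_{ij}\le(5s+2Dh)/\varepsilon$;

(e) $\sum_{j\in H_{is}}\psi(x_{ij})\le\Lambda$, *where* $\Lambda:=1+2c/\theta+4\varepsilon D=(2c+O(\varepsilon))D+1$.

*Proof.* Parts (a) and (b) follow from (3), (4), and (6).

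If $j\notin H_{is}$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[P_{ij}\mathbf 1_{P_{ij}>s}\big]\le\sqrt{Dp_{ij}^2\theta}=(1-\varepsilon)p_{ij}.$$
Hence $\mathbb E[\min\{P_{ij},s\}]\ge\varepsilon p_{ij}$, and (b) implies (c).

By (a), $\sum_{j\in H_{is}}x_{ij}\le1/((1-\varepsilon)\theta)\le2D$. Since $x_{ij}>0$ implies $p_{ij}\le h/\varepsilon$, part (d) follows from (c).

For (e), note that $\psi$ has slope $1-\alpha+\beta>0$ on $[0,1/2]$. On $[1/2,1]$ its derivative is $1+\alpha+\beta-\beta/x^2$, which increases from $1+\alpha-3\beta$ to $1+\alpha<2$. As $\alpha>2\beta$, the function $\psi$ is convex and increasing. Since $\psi(0)=0$, it is a nonnegative mixture of the functions $(x-t)_+$, $t\in[0,1]$.

Applying (5) to the set of jobs in $H_{is}\cap J_\ell$ with $\bar y_{ij}>t$ gives
$$\sum_{j\in H_{is}}(\bar y_{ij}-t)_+\le\sum_{k\ge0}\big((1-\theta)^k-t\big)_+ .$$
Therefore
$$\sum_{j\in H_{is}}\psi(\bar y_{ij})\le\sum_{k\ge0}\psi\big((1-\theta)^k\big)\le1+\int_0^\infty\psi(e^{-\theta z})\,dz=1+\frac{2c}{\theta}.$$
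Finally, $\psi(x_{ij})\le\psi(\bar y_{ij})+2\varepsilon x_{ij}$ by (6), and the error terms add up to at most $4\varepsilon D$. $\square$

Now fix $j\in J_\ell$ and let $s=s_\ell$. Denote the primary machine of $j$ by $i$ and its backup machine by $i'$. Let $A$ be the sum of $P_{ik}$ over the jobs $k\in J_\ell$ listed ahead of $j$ on $i$. Let $B$ be the corresponding sum on $i'$, with $B:=\infty$ if $j$ has no backup. Both sums include entries that the machine ends up skipping.

**Lemma 2.** *Given that $i$ is the primary machine of $j$, the expectation of $\min\{A,B\}$ is at most $(\frac12+O(\varepsilon))\Lambda p_{ij}+O(s/\varepsilon)$.*

*Proof.* We first condition on all random choices of $j$. Throughout, $k$ ranges over $J_\ell\setminus\{j\}$.

Only primary entries of the band precede $j$ on $i$. Job $k$ is such an entry with probability $x_{ik}\min\{1,\kappa_j\varphi(x_{ik})/p_{ik}\}$. We use Lemma 1(c) for $k\notin H_{is}$ and Lemma 1(e) for $k\in H_{is}$ to obtain
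$$\mathbb E[A]\le5s/\varepsilon+\kappa_j\Lambda.\tag{7}$$

Suppose that $j$ has a backup $i'$. Job $k$ is listed ahead of $j$ on $i'$ with probability at most $(1+\rho_j)x_{i'k}$. Let $F_k$ be the event that $k$ is not listed ahead of $j$ on $i'$ or that $P_{i'k}\le s$, and let $F:=\bigcap_kF_k$. The events $F_k$ are independent, and
$$1-\Pr[F_k]\le(1+\rho_j)x_{i'k}q_{i'ks}\le2\varepsilon .$$
The inequality $1-z\ge e^{-z/(1-2\varepsilon)}$ for $0\le z\le2\varepsilon$ and Lemma 1(a) give
$$\Pr[F]\ge\exp\Big(-\frac{1+\rho_j}{(1-\varepsilon)(1-2\varepsilon)}\Big)\ge e^{-1-\rho_j}-O(\varepsilon).$$

Write $A=\sum_kA_k$, where $A_k$ is the contribution of job $k$. Since $i'\ne i$, the variable $A_k$ is independent of $P_{i'k}$. If $x_{i'k}=0$, then $F_k$ is certain. Otherwise $F_k$ contains the event $P_{i'k}\le s$, which has probability at least $1-\varepsilon$. In both cases $\mathbb E[A_k\mathbf 1_{F_k}]\ge(1-\varepsilon)\mathbb E[A_k]$. The pair $(A_k,F_k)$ is independent of the events $F_{k'}$, $k'\ne k$, so
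$$\mathbb E[A\mathbf 1_F]\ge(1-\varepsilon)\Pr[F]\,\mathbb E[A].$$

On $F$, every term of $B$ is at most $s$. Hence $\mathbb E[B\mathbf 1_F]\le10s$ by Lemma 1(b). Using $\min\{A,B\}\le A-A\mathbf 1_F+B\mathbf 1_F$, we get
$$\mathbb E[\min\{A,B\}]\le\big(1-I e^{-1-\rho_j}+O(\varepsilon)\big)\,\mathbb E[A]+10s,\tag{8}$$
where $I$ indicates that $j$ has a backup. Inequality (8) is trivially true when $I=0$.

We now average over the choices of $j$, keeping only $i$ fixed. With $\sigma=\sigma(x_{ij})$,
$$\mathbb E\big[u_j(1-Ie^{-1-\rho_j})\big]=\frac12-\sigma\int_0^1(1-\sigma\rho)e^{-1-\rho}\,d\rho=\frac{1-\alpha\sigma+\beta\sigma^2}{2}=\frac{\varphi(x_{ij})}2 .$$
This factor cancels the denominator of $\kappa_j=u_jp_{ij}/\varphi(x_{ij})$. Since $\varphi\ge1-2/e^2$, substituting (7) into (8) proves the lemma. $\square$

*Proof of Theorem 3.* Fix $\xi$ and keep the notation above. Let $T_i$ be the sum of $P_{ik}$ over the entries of earlier bands in the list of $i$. After time $s$, no machine waits at an entry of band $J_\ell$ or of an earlier band. So $j$ has been started by time $s+T_i+A$, and if it has a backup, also by time $s+T_{i'}+B$. Therefore
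$$C_j\le s+T_i+T_{i'}+\min\{A,B\}+P_{ij}+P_{i'j},$$
where the terms with $i'$ are zero if there is no backup.

By (6), $\mathbb E[P_{ij}+P_{i'j}]\le3C_j^{\rm LP}$. By Lemma 2 and (6),
$$\mathbb E[\min\{A,B\}]\le\big((c+O(\varepsilon))D+O(1)\big)C_j^{\rm LP}+O(s/\varepsilon).$$
The earlier bands are independent of the choices of $j$, and their scales decrease geometrically. Hence Lemma 1(d) gives
$$\mathbb E[T_i+T_{i'}]=O\big((\varepsilon^{-3}+D/\varepsilon)\,h_{\ell-1}\big).$$

It remains to average over $\xi$. We always have $s/\varepsilon\le\varepsilon^{-3}2^NC_j^{\rm LP}$. Moreover, $h_{\ell-1}$ is uniformly distributed over the $N$ largest integer powers of two below $C_j^{\rm LP}$. Thus
$$\mathbb E[h_{\ell-1}]\le 2C_j^{\rm LP}/N=2\varepsilon^2C_j^{\rm LP},$$
and the earlier bands contribute $O(1/\varepsilon+\varepsilon D)\,C_j^{\rm LP}$ in expectation. Adding up the terms proves the theorem. $\square$

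## 5. A better fixed assignment

In this section there are no release dates.

**Theorem 4.** *For $\mathrm R||\mathbb E[\sum w_jC_j]$, every $\Delta\ge0$, and every $\varepsilon>0$, a randomized fixed-assignment policy with performance guarantee*
$$1+\frac\Delta2+\frac{3}{7\sqrt{1+\Delta}}+\varepsilon$$
*can be computed in polynomial time.*

Exchanging the roles of weights and processing times, and using randomly shifted classes of weights, follows Li [9]. For $D=1$, the inequality behind Lemma 3 is the configuration bound of Tong and Xu [14, Theorem 3.1]; see also [15, Lemma 1]. We average over the shift in the spirit of [14]. Step 2 of the policy below is a form of the rounding of Shmoys and Tardos [12].

**The relaxation.** For a machine $i$ and $z\ge0$, let $G_i(z):=\{j:p_{ij}/w_j>z\}$. These sets are nested, and
$$\min\{w_jp_{ik},w_kp_{ij}\}=\int_0^\infty w_jw_k\,\mathbf 1[j,k\in G_i(z)]\,dz.\tag{9}$$
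Let $x$ be a fractional assignment, that is, $x\ge0$ and $\sum_ix_{ij}=1$ for all $j$. For a pair $(i,z)$, with sums over $j\in G_i(z)$, define
$$L:=\sum_jx_{ij}w_j,\qquad Q:=\sum_jx_{ij}w_j^2,\qquad R(\tau):=\sum_jx_{ij}(w_j-\tau)_+^2,$$
$$\Omega:=\max_{\tau\ge0}\big\{2D\tau L-D^2\tau^2-DQ+DR(\tau)\big\}.$$
Taking $\tau=0$ shows that $\Omega\ge0$. Finally, let
$$f(x):=\sum_i\int_0^\infty\big(Q+\tfrac12\Omega\big)\,dz .$$

**Lemma 3.** *The minimum of $f$ over fractional assignments is at most* OPT. *It can be approximated within a factor $1+\varepsilon$ in polynomial time.*

*Proof.* Consider a policy and a machine $i$. Let $I_j$ indicate that $j$ runs on $i$, and put $x_{ij}:=\mathbb E[I_j]$ and $Y_j:=I_jP_{ij}/p_{ij}$. By nonanticipativity, $\mathbb E[Y_j]=x_{ij}$ and $\mathbb E[Y_j^2]\le Dx_{ij}$.

Write $k\prec j$ if both jobs run on $i$ and $k$ runs first. The variable $\mathbf 1_{k\prec j}P_{ik}$ is independent of $P_{ij}$, so
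$$w_j\,\mathbb E[\mathbf 1_{k\prec j}P_{ik}]=w_jp_{ik}\,\mathbb E[\mathbf 1_{k\prec j}Y_jY_k].$$
The expected cost on $i$ is therefore at least
$$\sum_jx_{ij}w_jp_{ij}+\frac12\sum_{j\ne k}\min\{w_jp_{ik},w_kp_{ij}\}\,\mathbb E[Y_jY_k].$$
By (9), it suffices to show that $\mathbb E[\sum_{j\ne k}w_jw_kY_jY_k]\ge\Omega$ when the sum is restricted to $G_i(z)$. For $\tau\ge0$ and $v_j:=\min\{w_j,\tau\}$,
$$\sum_{j\ne k}w_jw_kY_jY_k\ge\Big(\sum_jv_jY_j\Big)^2-\sum_jv_j^2Y_j^2\ge2D\tau\sum_jv_jY_j-D^2\tau^2-\sum_jv_j^2Y_j^2 .$$
The expectation of the right-hand side is at least $D\sum_jx_{ij}v_j(2\tau-v_j)-D^2\tau^2$. The identity $v_j(2\tau-v_j)=2\tau w_j-w_j^2+(w_j-\tau)_+^2$ now gives the claim.

Each integral in $f$ is a sum of at most $n$ terms, and each $\Omega$ is a maximum of affine functions of $x$. A maximizing $\tau$ is easy to compute, because the expression is piecewise quadratic in $\tau$. Thus $f$ is convex, its values and subgradients are computable, and the ellipsoid method applies. $\square$

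The following policy takes a fractional assignment $x$ and a parameter $t>1/(2D)$.

**Policy** MATCH&RESAMPLE

1. Draw $\zeta$ uniformly from $[0,1)$. Round each $w_j$ down to a point $b_j$ of the grid $\{e^{t(k+\zeta)}:k\in\mathbb Z\}$. Jobs with the same $b_j$ form a *class*.
2. Independently for each class, draw an integral assignment $X'$ with marginals $x$ and the following property. For all $i$ and $z$, the number of jobs of the class that lie in $G_i(z)$ and are assigned to $i$ equals its expectation rounded up or down.
3. Independently for each job $j$, keep its machine with probability $b_j/w_j$. Otherwise draw a new machine according to $(x_{ij})_{i\in M}$. Call the resulting assignment $X$.
4. Each machine $i$ processes its jobs in nondecreasing order of $p_{ij}/w_j$.

Since the sets $G_i(z)$ are nested for each $i$, the conditions in Step 2 describe a network flow polytope with integral bounds that contains $x$. So $x$ can be decomposed into integral points of this polytope in polynomial time.

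For a pair $(i,z)$, let $Z:=\sum_{j\in G_i(z)}w_jX_{ij}$. Its mean is $L$, also when conditioned on $\zeta$. By (9), the expected cost of the policy is
$$\sum_i\int_0^\infty\tfrac12\big(L^2+\mathrm{Var}[Z]+Q\big)\,dz.\tag{10}$$

**Lemma 4.** *Let $\gamma:=(1-e^{-2t})/(2t)$ and $\eta:=1/(4(2tD-1))$. For all $(i,z)$ and all $\tau>0$,*
$$\mathrm{Var}[Z]\le(1-\gamma)Q+DR(\tau)+\eta D\tau^2 .$$

*Proof.* All sums over jobs are restricted to $G_i(z)$. Fix $\zeta$, and let $n_b$ be the sum of $X'_{ij}$ over the jobs with $b_j=b$. Given $X'$, the variables $X_{ij}$ are independent over $j$, and
$$\mathbb E[w_jX_{ij}\mid X']=b_jX'_{ij}+(w_j-b_j)x_{ij}.$$
The law of total variance yields
$$\mathrm{Var}[Z\mid\zeta]=\sum_bb^2\,\mathrm{Var}[n_b]+\sum_j(w_j^2-b_j^2)\,x_{ij}(1-x_{ij}).$$

By Step 2, $\mathrm{Var}[n_b]\le\min\{1/4,\mathbb E[n_b]\}$. Fix $v>0$. We use the first bound for $b\le v$ and the second for $b>v$, and obtain
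$$\mathrm{Var}[Z\mid\zeta]\le\frac14\sum_{b\le v}b^2+\sum_jx_{ij}\big(w_j^2-b_j^2+b_j^2\mathbf 1_{b_j>v}\big).$$
Here the first sum runs over all grid points up to $v$, and its expectation over $\zeta$ is $v^2/(2t)$. The variable $b_j$ has density $1/(tb)$ on $(w_je^{-t},w_j]$, so $\mathbb E[b_j^2]=\gamma w_j^2$. Hence
$$\mathrm{Var}[Z]\le\frac{v^2}{8t}+(1-\gamma)Q+\frac1{2t}\sum_jx_{ij}(w_j^2-v^2)_+ .$$

Let $a:=2tD>1$ and choose $v^2:=a\tau^2/(a-1)$. Then $v^2/(8t)=\eta D\tau^2$. Moreover, $v>\tau$ and
$$a(w-\tau)^2-(w^2-v^2)=(a-1)\Big(w-\frac{a\tau}{a-1}\Big)^2\ge0 .$$
Thus $(w^2-v^2)_+\le a(w-\tau)_+^2$ for all $w\ge0$, which proves the lemma. $\square$

*Proof of Theorem 4.* Apply the policy to the solution from Lemma 3. Consider a pair $(i,z)$ with $L>0$, and let $\tau:=L/D$. The definition of $\Omega$ gives $L^2+DR(\tau)\le DQ+\Omega$. With Lemma 4,
$$L^2+\mathrm{Var}[Z]+Q\le\Big(1+\frac\eta D\Big)(DQ+\Omega)+(2-\gamma)Q .$$
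So the cost (10) is at most $f(x)$ times
$$\max\Big\{1+\frac\Delta2+\frac{1-\gamma+\eta}{2},\ 1+\frac\eta D\Big\}.\tag{11}$$

Let $r:=D^{-1/2}\in(0,1]$ and choose $t:=(r+2r^2)/3$. Then $2tD\ge2$ and $\eta=3r/(8+4r)$. In particular $\eta/D\le3r/7$, which bounds the second term of (11). For the first term we must show that
$$1-\gamma\le\frac{6r}7-\eta=\frac{r(27+24r)}{56+28r}.$$
We have $1/\gamma=t+t\coth t\le1+t+t^2/3$. It therefore suffices to prove
$$t+\frac{t^2}3\le\frac{r(27+24r)}{56+r-24r^2}.$$
After clearing denominators, this reads
$$225-425r-27r^2+228r^3+92r^4+96r^5\ge0 .$$
The last three terms form a convex function. Its tangent at $r=5/8$ is at least $430r-191$ on $[0,1]$. As $r^2\le r$, the polynomial is at least $34-22r>0$. Rescaling $\varepsilon$ completes the proof. $\square$

For $\Delta=1$, which covers exponential, Erlang, and uniform distributions, the choice $t=5/8$ makes (11) smaller than $1.8$.

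## 6. Fixed assignments with release dates

Theorem 2 already allows release dates. For moderate $\Delta$, a small change to the policy of [13] is more useful. We work in the model of that paper, with positive integer processing times and integer release dates.

The LP of [13] has variables $x_{ijt}\ge0$ for integers $t\ge r_{ij}$. Its constraints are $\sum_{i,t}x_{ijt}=1$ for every job $j$, and
$$\sum_j\sum_{t\le u}x_{ijt}\Pr[P_{ij}>u-t]\le1\qquad\text{for all }i\in M,\ u\ge0.\tag{12}$$
(Because the data are integral, integer values of $u$ suffice.) Its objective is $\sum_jw_j\sum_{i,t}x_{ijt}(t+p_{ij})$. This LP is a relaxation, and a $(1+\varepsilon)$-approximate solution can be computed in polynomial time [13, Theorem 1 and §5].

**Theorem 5.** *Let $\nu:=(D+\sqrt{D^2+8D})/4$. Every feasible solution of this LP yields a randomized fixed-assignment policy whose expected cost is at most $1+\nu$ times its value. In the model of [13], this gives the guarantee $1+\nu+\varepsilon$ for $\mathrm R|r_{ij}|\mathbb E[\sum w_jC_j]$. We have $1+\nu<\min\{2+\Delta,(5+\Delta)/2\}$ for all $\Delta>0$.*

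*Proof.* As in [13], each job $j$ independently draws a pair $(i,t)$ with probability $x_{ijt}$, and then an offset $o\ge0$ with density $\Pr[P_{ij}>o]/p_{ij}$. The job is assigned to $i$. We give it the key $\nu t+o$ instead of $t+o$. Each machine processes its jobs in order of keys, as early as the release dates permit.

Suppose that $j$ is assigned to $i$ and has key $z$. Every job ahead of it is released by time $z/\nu$. Since $\nu\ge1$, every such job also has $t+o\le z$. The expected total processing time of these jobs is therefore at most
$$\sum_k\sum_{t\le z}x_{ikt}\int_0^{z-t}\Pr[P_{ik}>o]\,do\le z,$$
where we integrated (12) over $u\in[0,z]$. So the expected start time of $j$ is at most $(1+1/\nu)z$.

The offset has mean $\mathbb E[P_{ij}^2]/(2p_{ij})\le Dp_{ij}/2$, and $\nu$ satisfies $(1+1/\nu)D/2=\nu$. Hence
$$\mathbb E[C_j]\le\sum_{i,t}x_{ijt}\Big[\Big(1+\frac1\nu\Big)\Big(\nu t+\frac D2p_{ij}\Big)+p_{ij}\Big]=(1+\nu)\sum_{i,t}x_{ijt}(t+p_{ij}).$$
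Finally, $\sqrt{D^2+8D}<\min\{3D,D+4\}$ for $D>1$, which gives the last claim. $\square$

## 7. Tightness of performance bounds

The example of [13, Theorem 7] can be adjusted to any prescribed $\Delta$. It then shows that Theorem 4 is optimal for fixed assignments up to the term $3/(7\sqrt{1+\Delta})+\varepsilon$. It also shows that Theorem 2 requires adaptivity.

**Theorem 6.** *For all $\Delta\ge0$ and $\delta>0$, there is an instance with identical machines and no release dates on which every fixed-assignment policy has expected cost at least $(1+\Delta/2-\delta)$* OPT.

*Proof.* Fix $\varepsilon\in(0,1)$ and take $n=\lfloor(1-\varepsilon)Dm\rfloor$ jobs of unit weight. Each has processing time $D$ with probability $1/D$, and $0$ otherwise. The mean is $1$ and the variance is $\Delta$.

List scheduling starts every job at time zero, unless at least $m$ jobs have positive length. By the Chernoff bound, this exception has probability exponentially small in $m$. The cost never exceeds $n^2D$, so $\mathrm{OPT}\le(1+o(1))n$ as $m\to\infty$.

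Under a fixed assignment, the $k$th job started on a machine has expected completion time at least $k$. By convexity, the expected cost is at least $n(n/m+1)/2$. The resulting lower bound on the ratio tends to $((1-\varepsilon)D+1)/2$, which is arbitrarily close to $1+\Delta/2$ for small $\varepsilon$. $\square$

We do not know the best coefficient of $\Delta$ that adaptive policies can attain in polynomial time, and we do not claim that $c$ is optimal.

## 8. Execution of the policies

All random choices of our policies are made before time zero. Drawing them with polynomially many bits changes the resulting lists with exponentially small probability, which we have neglected. During execution, PRIMARY&BACKUP visits at most $2n$ list entries. At each entry it needs to know only the current time and whether the job has already been started.
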